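# Linearized Rank Estimation Without Linearity of Expectation: A Necessary and Sufficient Condition on the Design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A linearized rank estimator of the direction in a monotone single index model is a sum of the response ranks with vector weights computed from the covariates alone. In fixed dimension, and assuming only a nonsingular covariance matrix, we determine which designs admit such an estimator that is root-$n$ consistent for all directions and all strictly increasing links. The condition is that the gradient of some nonzero integrable function have a square-integrable density with respect to the design. It holds if the design has a density bounded below on one ball, and fails if a covariate takes finitely many values. One tuning-free estimator, defined by a convex programme, is asymptotically normal for all such designs and links, with no smoothness assumption. Its weights satisfy a Gauss–Markov theorem, in which the variance inflation over least squares is one exactly for elliptical designs and has the order of the dimension for the worst isotropic log-concave design. For bounded covariates and sufficiently smooth links, a closed-form version has the same limit. Under further conditions, the method handles covariate-dependent censoring, and comes arbitrarily close to the semiparametric efficiency bound for uncensored data.

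*Some key words*: Balancing weights; Censored data; Gauss–Markov theorem; Linearity of expectation; Single index model; Torsional rigidity.

## 1. INTRODUCTION

The general single index model relates a response $Y$ to a $p$-vector of covariates $X$ through

$$Y=f(X^{\mathrm T}\beta_0,\epsilon),\qquad \|\beta_0\|=1, \tag{1}$$

where $f$ is unknown and $\epsilon$ is independent of $X$. For monotone $f$, Han (1987) estimated $\beta_0$ by maximizing a rank correlation, and Sherman (1993) proved asymptotic normality under smoothness conditions. Shen et al. (2022) linearized Han's discontinuous criterion. Given a random sample $(X_i,Y_i)$, their estimator is proportional to

$$U_n(w)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i<Y_j)(w_j-w_i)=\frac1n\sum_{i=1}^n w_iR_i,\qquad R_i=\frac1{n-1}\sum_{j=1}^n\operatorname{sgn}(Y_i-Y_j), \tag{2}$$

with the least squares weights $w_i=\hat\Sigma^{-1}(X_i-\bar X)$. These weights serve every response and every link. Like least squares and sliced inverse regression (Li & Duan, 1989; Li, 1991), however, the estimator relies on $E(X\mid X^{\mathrm T}\beta_0)$ being linear. Only elliptical distributions have this property in every direction (Eaton, 1986).

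There are two established ways to avoid that assumption. The first keeps a direct estimator, and either reweights the design towards ellipticity (Ruud, 1986; Cook & Nachtsheim, 1994; Newey & Ruud, 2005) or estimates an average derivative (Stoker, 1986; Powell et al., 1989). Its root-$n$ theory requires a design density whose smoothness grows with $p$; Powell et al. (1989) assume more than $p/2$ derivatives. The second alternates between the index and a smooth link, or solves nonlinear estimating equations (Hristache et al., 2001; Dalalyan et al., 2008; Ma & Zhu, 2013; Balabdaoui et al., 2019; Kuchibhotla & Patra, 2020). Neither tells us what an estimator of the form (2) really requires of the design.

In this paper we give a necessary and sufficient condition, and construct one estimator that is root-$n$ consistent whenever the condition holds. We also find the smallest possible norm of the weights, which for uniform designs is determined by the torsional rigidity of the support. Further results give a closed-form version, allow censoring to depend on the covariates, and address the questions on symmetric links and estimated covariances in Remarks 4 and 6 of Shen et al. (2022).

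Our weights follow the principle of minimax linear estimation (Donoho, 1994). The closest technical work is Hirshberg & Wager (2021), who showed that balancing weights converge to the Riesz representer of a given functional without any smoothness of the representer. Lemma 3 below is a result of that kind. Here no functional is given, and the weights must find one that is a positive multiple of $\beta_0$ for all links at once. The main new steps are to identify all candidates, to prove that the one selected has a nonzero multiple of the correct sign, and to prove the converse.

## 2. METHODOLOGIES AND MAIN RESULTS

### 2.1. *The proposed estimator*

Throughout, $p\ge2$ is fixed, the observations are independent and identically distributed, and limits are taken under a fixed distribution. Let $P$, $\mu$ and $\Sigma$ be the law, mean and covariance matrix of $X$, and let $\hat\Sigma$ be the sample covariance matrix with divisor $n$. For a unit vector $b$ put $\Gamma_b=I_p-bb^{\mathrm T}$, and write $\Gamma=\Gamma_{\beta_0}$ and $T=X^{\mathrm T}\beta_0$.

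For vector fields in $L_2(P)$ let $\langle g,h\rangle=E\{g(X)^{\mathrm T}h(X)\}$, with norm $\|\cdot\|_P$. For arrays of $n$ vectors let $\langle u,w\rangle_n=n^{-1}\sum_i u_i^{\mathrm T}w_i$, with norm $\|\cdot\|_n$. A field is identified with the array of its values at $X_1,\dots,X_n$. An array is centred if it sums to zero.

DEFINITION 1. *A linearized rank estimator is $U_n(w)/\|U_n(w)\|$, with $0/0=0$, where $w=(w_1,\dots,w_n)$ is a measurable function of $X_1,\dots,X_n$. This function may depend on $P$.*

We measure the failure of linearity for given weights by

$$D_w(b,t)=\frac1n\sum_{i=1}^n\Gamma_bw_iI(b^{\mathrm T}X_i>t),\qquad \Delta(w)=\sup_{\|b\|=1,\;t\in\mathbb R}\|D_w(b,t)\|.$$

If $w$ is centred and $h$ has total variation $\mathrm{TV}(h)$, summation by parts gives

$$\Big\|\frac1n\sum_{i=1}^n\Gamma_bw_ih(b^{\mathrm T}X_i)\Big\|\le \mathrm{TV}(h)\,\Delta(w). \tag{3}$$

Thus $\Delta$ controls the bias for all directions and all bounded monotone links together. For an array $u$, define

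$$\mathcal P_n(u)=\mathop{\arg\min}_{w\ \text{centred}}\big\{\|w-u\|_n^2+n\Delta(w)^2\big\}. \tag{4}$$

The criterion is strictly convex, so the minimizer is unique. With $\hat v_i=\hat\Sigma^{-1}(X_i-\bar X)$, our estimator is

$$\hat\beta_n=U_n(\hat w)/\|U_n(\hat w)\|,\qquad \hat w=\mathcal P_n(\hat v).$$

### 2.2. *Characterization and asymptotic properties*

DEFINITION 2. *(Linearizable design) A Lebesgue integrable function $q$ on $\mathbb R^p$ is a potential for $P$, with weight field $w\in L_2(P)$, if*

$$E\{w(X)\varphi(X)\}=\int q(x)\nabla\varphi(x)\,dx\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^p). \tag{5}$$

*The space of weight fields is denoted by $\mathcal W$. The design $P$ is linearizable if $\mathcal W\ne\{0\}$.*

Equation (5) says that the distributional gradient of $q$ is the measure $-w\,dP$. It is the identity behind average derivative estimation (Stoker, 1986), but $q$ is not prescribed and $P$ need not have a density.

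Let $r(y)=E\{\operatorname{sgn}(y-Y)\}$, and let $m(t)=E[r\{f(t,\epsilon)\}]$ be the link on the rank scale. We call the link strictly increasing if $m$ is strictly increasing on the convex hull of the support of $T$. We use the following conditions.

(M) The function $f$ is nondecreasing in its first argument.

(C1) The matrix $\Sigma$ is finite and nonsingular.

(C2) The field $x\mapsto\beta_0m(x^{\mathrm T}\beta_0)$ is not orthogonal to $\mathcal W$.

Our lower bounds use only the binary models

$$\mathrm{pr}(Y=1\mid X)=\tfrac14+\tfrac12L\{s(b^{\mathrm T}X-t)\},\qquad \|b\|=1,\ s>0,\ t\in\mathbb R, \tag{6}$$

where $L$ is the logistic distribution function.

THEOREM 1. *(Characterization) Under Condition (C1), the following are equivalent.*

*(a) Some linearized rank estimator is root-$n$ consistent for $b$ in every model (6).*

*(b) The design $P$ is linearizable.*

*(c) In every model (1) that satisfies (M) and has a strictly increasing link, $n^{1/2}(\hat\beta_n-\beta_0)$ has a centred, possibly degenerate, normal limit.*

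*Remark 1.* If $P$ dominates a positive multiple of Lebesgue measure on a ball $\{\|x-x_0\|<\delta\}$, then $(\delta^2-\|x-x_0\|^2)_+$ is a potential. A density is not necessary: for the uniform distribution on the boundary of a convex body, the indicator of the body is a potential.

*Remark 2.* An integrable $q$ vanishes on any connected open set of infinite volume on which its gradient vanishes. Hence $P$ is not linearizable if one covariate takes finitely many values. Nor is a bounded density sufficient. Let $P$ be uniform on $F\times[0,1]^{p-1}$, where $F$ is a Cantor set of positive length. On almost every line parallel to the first axis, a potential is absolutely continuous and vanishes on a dense set, so it is zero.

By Lemma 1 in the Appendix, $\mathcal W$ is closed. Let $\Pi$ be the orthogonal projection onto it, and put

$$v(x)=\Sigma^{-1}(x-\mu),\qquad w_0=\Pi v,\qquad a=\Gamma w_0,\qquad c=E\{\beta_0^{\mathrm T}w_0(X)m(T)\}.$$

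THEOREM 2. *(Asymptotic normality) Assume model (1) and Conditions (M), (C1) and (C2). Then $c>0$ and*

$$n^{1/2}(\hat\beta_n-\beta_0)=\frac1{cn^{1/2}}\sum_{i=1}^n a(X_i)\{r(Y_i)-m(T_i)\}+o_p(1). \tag{7}$$

*The limit is $N(0,c^{-2}\Omega)$, where $\Omega=E[a(X)a(X)^{\mathrm T}\operatorname{var}\{r(Y)\mid T\}]$. Given (M) and (C1), Condition (C2) holds in each of the following cases:*

*(i) $P$ is linearizable and the link is strictly increasing;*

*(ii) $P$ dominates a positive multiple of Lebesgue measure on an open ball on which $m(x^{\mathrm T}\beta_0)$ is not constant.*

Case (ii) allows links with jumps and flat parts, and densities that are nowhere continuous.

For variance estimation, divide $\mathbb R^p$ into cubes of side $n^{-1/(2p)}$. The *cell average* of a variable at $X_i$ is its mean over the other observations in the same cube, or zero if there are none. For bounded variables and every $P$, it is consistent in mean square for the conditional mean (Györfi et al., 2002, Theorem 4.2). Let $\hat m_i$ be the cell average of the ranks and let $\hat a_i=\Gamma_{\hat\beta_n}\hat w_i$. The proof of Theorem 2 shows that $c^{-2}\Omega$ is consistently estimated by

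$$\|U_n(\hat w)\|^{-2}\,n^{-1}\sum_{i=1}^n(R_i-\hat m_i)^2\hat a_i\hat a_i^{\mathrm T}.$$

### 2.3. *Optimality and the cost of linearization*

Suppose that centred weights satisfy $n^{-1}\sum_iw_iX_i^{\mathrm T}\to I_p$ in probability. In a linear model with unit error variance, $n^{-1}\sum_iw_iY_i$ estimates the slope with total conditional variance $\|w\|_n^2/n$. For least squares, $\|w\|_n^2$ tends to $\tau=\operatorname{tr}(\Sigma^{-1})$. The next theorem gives the increase needed for validity under an unknown link. Define

$$\kappa=\frac{\|w_0\|_P^2}{\tau}=\tau\sup_{q\ne0}\frac{(\int q)^2}{\|w\|_P^2}, \tag{8}$$

where the supremum is over potentials $q$ with fields $w$. The equality is proved in the Appendix.

THEOREM 3. *(Gauss–Markov theorem) Assume (C1) and let $P$ be linearizable.*

*(i) Let $w$ be centred weights with $n^{-1}\sum_iw_iX_i^{\mathrm T}\to I_p$ in probability, whose linearized rank estimator is consistent in every model (6). Then $\|w\|_n^2\ge\tau/\kappa-o_p(1)$. The weights $\hat w/\kappa$, which yield $\hat\beta_n$, meet these requirements and attain the bound.*

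*(ii) We have $0<\kappa\le1$, and $\kappa=1$ if and only if $P$ is elliptical.*

*(iii) If $P$ is log-concave and $\Sigma=I_p$, then $1/\kappa\le(72e)^2p$. For the uniform distribution on a cube, $1/\kappa\ge p/6$.*

*Remark 3.* If $P$ is uniform on a bounded open convex set $O$, the potentials form the Sobolev space $H_0^1(O)$. Then $\kappa$ is $\tau/\mathrm{vol}(O)$ times the torsional rigidity $\sup_q(\int q)^2/\int\|\nabla q\|^2$, and the optimal potential is proportional to Saint-Venant's torsion function. For a square, $\kappa\approx0.84$. The proof of part (iii) adapts the distance-to-boundary arguments of Pólya (1960) and Makai (1962).

Shen et al. (2022, Remark 6) observed that estimating $\Sigma$ seems better than knowing it, and left a general proof open. The statement is false in general, and $\hat\beta_n$ is asymptotically at least as precise as both of their estimators.

PROPOSITION 1. *Assume (1), (M) and (C1), with $P$ elliptical, $E\|X\|^4<\infty$ and $m(T)$ nondegenerate. Put $\tilde m(t)=m(t)-c(t-ET)$. Scaled to unit length, the estimators of Shen et al. (2022) with known and with sample covariance have asymptotic covariances*

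$$c^{-2}[\Omega+E\{a(X)a(X)^{\mathrm T}m(T)^2\}],\qquad c^{-2}[\Omega+E\{a(X)a(X)^{\mathrm T}\tilde m(T)^2\}],$$

*respectively. For normal designs the second is no larger than the first. For multivariate $t$ designs with $\nu>4$ degrees of freedom, this ordering holds for all monotone links if and only if $\nu\ge5$.*

### 2.4. *A closed-form solution*

The supremum defining $\Delta$ involves of order $n^p$ half-spaces, so (4) is costly unless $p$ is small. We therefore also consider

$$\Delta_2(w)^2=\iint\|D_w(b,t)\|^2\,dt\,d\sigma(b),$$

where $\sigma$ is the uniform measure on the unit sphere, scaled so that $\int|b_1|\,d\sigma=2(p+1)$. Define

$$K(x)=xx^{\mathrm T}/\|x\|-p\|x\|I_p,\qquad K(0)=0.$$

This is a divergence-free kernel of the kind introduced by Narcowich & Ward (1994). Let $\mathbb K$ be the $np\times np$ matrix with blocks $K(X_i-X_j)$, and let $H=(I_n-n^{-1}11^{\mathrm T})\otimes I_p$. With $\Delta_2$ in place of $\Delta$, the solution of (4) is $(I_{np}+H\mathbb KH)^{-1}Hu$. This gives the explicit estimator

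$$\tilde\beta_n=U_n(\tilde w)/\|U_n(\tilde w)\|,\qquad \tilde w=(I_{np}+H\mathbb KH)^{-1}\hat v. \tag{9}$$

THEOREM 4. *(Closed form) Assume the conditions of Theorem 2, and let $X$ be bounded.*

*(i) The estimator $\tilde\beta_n$ is consistent.*

*(ii) If $m$ has $k\ge(p+1)/2$ continuous derivatives, then $\tilde\beta_n$ satisfies (7).*

*(iii) If $m$ is only absolutely continuous, with a locally square-integrable derivative, then $\tilde\beta_n$ satisfies (7) with an extra remainder $O_p\{e_n(\beta_0)\}$. Here $e_n(b)^2=n\int\|D_{\tilde w}(b,t)\|^2dt$ depends only on the covariates, and $\int e_n(b)^2d\sigma(b)\to0$ in probability.*

No part of the theorem needs a smooth design. In part (iii), the remainder is negligible outside a set of directions whose measure tends to zero in probability. This recalls Hall & Li (1993), although here the dimension is fixed. For rough links we do not claim that (9) has the root-$n$ rate in every direction.

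## 3. EXTENSION TO CENSORED DATA

Let $Y>0$, and suppose that we observe $X$, $V=\min(Y,C)$ and $d=I(Y\le C)$. Khan & Tamer (2007) allow $C$ to depend on $X$, using a discontinuous criterion. The theorems of Shen et al. (2022) require $C$ to be independent of $X$. Dependent censoring distorts the design within each risk set, but our weights can absorb the distortion because they need no smoothness.

Fix a horizon $u_0$ and put $\pi_u(x)=\mathrm{pr}(V\ge u\mid X=x)$. We assume the following.

(A1) Given $X$, the variables $C$ and $Y$ are independent, and $\pi_{u_0}(X)\ge\pi_*$ for a known $\pi_*>0$.

(A2) The variable $f(t,\epsilon)$ has a hazard $\lambda(u\mid t)$. On the convex hull of the support of $T$, the supremum and total variation of $\lambda(u\mid\cdot)$ are at most $B(u)$, where $\int_0^{u_0}B(u)\,du<\infty$.

Let $\hat\pi_{ui}$ be the larger of $\pi_*$ and the cell average of $I(V\ge u)$ at $X_i$. Apply (4) to the subsample $\{i:V_i\ge u\}$ with inputs $\hat w_i/\hat\pi_{ui}$, and call the result $\hat w_i(u)$. Define

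$$\hat\beta_n^c=U_n^c/\|U_n^c\|,\qquad U_n^c=-\frac1n\sum_{i=1}^nd_iI(V_i\le u_0)\hat w_i(V_i).$$

THEOREM 5. *Assume (1), (M), (C1), (A1) and (A2), and let (C2) hold with $m$ replaced by $m_c(t)=-\int_0^{u_0}\lambda(u\mid t)\,du$. Then $c_*=E\{\beta_0^{\mathrm T}w_0(X)m_c(T)\}>0$, and $n^{1/2}(\hat\beta_n^c-\beta_0)$ has a centred normal limit with covariance*

$$c_*^{-2}E\Big\{a(X)a(X)^{\mathrm T}\int_0^{u_0}\frac{\lambda(u\mid T)}{\pi_u(X)}\,du\Big\}.$$

## 4. EXTENSION TO NON-MONOTONE LINKS AND EFFICIENCY

We return to uncensored data and combine several linear statistics, in the manner of Chamberlain (1987) and Cook & Ni (2005). Suppose that $\beta_0$ is proportional to $(1,\theta_0^{\mathrm T})^{\mathrm T}$, and absorb the factor into $f$. Condition (M) is replaced by the following conditions.

(E1) The design has a density $\rho$ that vanishes outside an open convex set $O$ and is bounded away from zero on compact subsets of $O$.

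(E2) Each function $m_l(t)=E[r\{f(t,\epsilon)\}^l]$, $l\ge1$, has bounded variation.

(E3) The model obtained by varying $\theta$ alone is differentiable in quadratic mean at $\theta_0$, with score $S$. The matrix $\mathcal I=\operatorname{var}\{S-E(S\mid T,Y)\}$ is nonsingular.

Condition (E2) holds if $f(\cdot,\epsilon)$ has a bounded number of monotone pieces, which includes symmetric U-shaped links. The matrix $\mathcal I^{-1}$ is the efficiency bound when $P$ and the law of $Y$ given the index are unknown (Ma & Zhu, 2013).

Let $v_1,v_2,\dots$ list the products of coordinate vectors and indicators of rational boxes. For $j,l\le k$, put $\hat w_j=\mathcal P_n(v_j)$ and $U_{jl}=n^{-1}\sum_i\hat w_{ji}R_i^l$. With $A(\theta)=(-\theta,I_{p-1})$, stack the vectors $A(\theta)U_{jl}$ as $z_n-G_n\theta$. Define

$$\hat\theta_{n,k}=(G_n^{\mathrm T}\Xi_nG_n)^{-1}G_n^{\mathrm T}\Xi_nz_n,\qquad \Xi_n=(\hat\Psi+k^{-1}I)^{-1}.$$

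Here $\hat\Psi$ is the sample second moment of the stacked vectors $A(\bar\theta)\hat w_{ji}(R_i^l-\hat m_{li})$. The pilot $\bar\theta$ is given by the same formula with $\Xi_n=I$, and $\hat m_{li}$ is the cell average of the $l$th powers of the ranks.

THEOREM 6. *(Approximate efficiency) Assume (1), (C1) and (E1)–(E3). For each sufficiently large fixed $k$, $n^{1/2}(\hat\theta_{n,k}-\theta_0)\to N(0,V_k)$ in distribution, and $V_k\to\mathcal I^{-1}$ as $k\to\infty$. The closed-form weights of §2.4 may be used instead if $X$ is bounded and every $m_l$ is as smooth as in Theorem 4(ii).*

We leave open a data-driven choice of $k$, the case of growing $p$, and the finite-sample performance of the estimators.

## APPENDIX: PROOFS

### A.1. *The space of weight fields*

Mollification and truncation extend (5) to all Lipschitz $\varphi$, since $q$ is integrable and $E\{\|w(X)\|(1+\|X\|)\}<\infty$. In particular,

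$$E\{w(X)\}=0,\qquad E\{w(X)X^{\mathrm T}\}=\Big(\int q\Big)I_p,\qquad \langle w,v\rangle=\tau\int q. \tag{10}$$

The last identity and $\|w_0\|_P=\sup_{w\in\mathcal W}\langle w,v\rangle/\|w\|_P$ give (8). A field has at most one potential, since zero is the only integrable constant.

Let $\mathcal G$ be the class of fields $x\mapsto\alpha I(b^{\mathrm T}x>t)$ with $\|b\|=1$, $\|\alpha\|\le1$ and $\alpha^{\mathrm T}b=0$. Then $\Delta(w)=\sup_{g\in\mathcal G}\langle w,g\rangle_n$.

LEMMA 1. *Let $w\in L_2(P)$ and $h(\xi)=E\{w(X)e^{i\xi^{\mathrm T}X}\}$. The following are equivalent: $w\in\mathcal W$; $w\perp\mathcal G$; $h(\xi)$ is a complex multiple of $\xi$ for every $\xi\ne0$.*

*Proof.* The second and third statements both say that, for every $b$, the image of the measure $\Gamma_bw\,dP$ under $x\mapsto b^{\mathrm T}x$ is zero. The first implies the third on taking $\varphi(x)=e^{i\xi^{\mathrm T}x}$.

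Conversely, $h$ is continuously differentiable, and the third statement gives $\xi_kh_j=\xi_jh_k$. Differentiating in $\xi_j$ and summing over $j$ yields $\xi\operatorname{div}h=(p-1)h+(\xi^{\mathrm T}\nabla)h$. Therefore

$$\frac d{du}\{u^{p-1}h(u\xi)\}=i\xi\,u^{p-1}E\{w(X)^{\mathrm T}Xe^{iu\xi^{\mathrm T}X}\}.$$

Define a finite signed measure $q$ by

$$\int\varphi\,dq=E\Big\{w(X)^{\mathrm T}X\int_0^1\varphi(uX)u^{p-1}du\Big\}.$$

Integration over $0<u<1$ gives $h(\xi)=i\xi\int e^{i\xi^{\mathrm T}x}dq(x)$. By Fourier inversion, (5) holds for the measure $q$. It follows that $q$ and its translate by $y$ differ by at most $\|y\|E\|w(X)\|$ in total variation. Its mollifications thus converge in total variation, so $q$ has an integrable density. ∎

LEMMA 2. *Let $m$ be bounded and nondecreasing, and let $g(x)=\beta_0m(x^{\mathrm T}\beta_0)$. If $\Pi g\ne0$, then $\langle w_0,g\rangle>0$. Moreover, $\Pi g\neq0$ in cases (i) and (ii) of Theorem 2.*

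*Proof.* We use two facts. First, if $q$ is a potential with field $w$, then $|q|$ is a potential with a field $w'$ satisfying $\|w'(X)\|\le\|w(X)\|$ almost surely. Indeed, for a mollifier $\eta$, the norm of $\nabla|q*\eta|$ is at most $(\|w\|\,dP)*\eta$. In the limit, the gradient of $|q|$ is a measure whose variation is dominated by $\|w\|\,dP$.

Second, $\langle w,g\rangle\ge0$ whenever $q\ge0$. To see this, put $Q(t)=E\{\beta_0^{\mathrm T}w(X)I(T>t)\}$. Applying (5) to functions of $x^{\mathrm T}\beta_0$ shows that $Q$ is a density of the image of $q\,dx$ under $x\mapsto x^{\mathrm T}\beta_0$. Since $Q$ is right-continuous, both $Q(t)$ and $Q(t-)$ are nonnegative for every $t$. As $E\{w(X)\}=0$,

$$\langle w,g\rangle=\int E[\beta_0^{\mathrm T}w(X)I\{m(T)>u\}]\,du.$$

Each set $\{m>u\}$ is an upper half-line, the empty set or $\mathbb R$. Hence, for any $t_1<t_2$,

$$\langle w,g\rangle\ge\{m(t_2)-m(t_1)\}\inf_{[t_1,t_2]}Q\ge0. \tag{11}$$

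Now take $w=\Pi g$, with potential $q$, and let $w'$ be the field of $|q|$. The second fact, applied to $|q|-q$, gives $\langle w',g\rangle\ge\langle w,g\rangle$. With the first fact, this gives $\|w'-g\|_P\le\|w-g\|_P$. The projection is unique, so $w'=w$ and $q\ge0$. By self-adjointness of $\Pi$ and (10),

$$\langle w_0,g\rangle=\langle v,\Pi g\rangle=\tau\int q,$$

which is positive unless $\Pi g=0$.

In case (i), the first fact supplies a nonzero potential $q\ge0$. Its function $Q$ is bounded away from zero on some interval. That interval lies in the convex hull of the support of $T$, because $Q$ vanishes elsewhere. In case (ii), use the potential of Remark 1, for which $Q$ is continuous and positive on the projection of the open ball. In both cases (11) gives $\langle w,g\rangle>0$. ∎

### A.2. *The estimated weights and the ranks*

LEMMA 3. *Let $u\in L_2(P)$ and $\|\hat u-u\|_n=o_p(1)$. Then $\check w=\mathcal P_n(\hat u)$ satisfies $\|\check w-\Pi u\|_n=o_p(1)$ and $\Delta(\check w)=o_p(n^{-1/2})$. For bounded $X$, the same holds with $\Delta_2$ in place of $\Delta$ throughout.*

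*Proof.* Write $w=\Pi u$, and let $J_n$ be the minimum in (4). We first show that

$$J_n\le\|u-w\|_P^2+o_p(1). \tag{12}$$

Let $\psi_1,\psi_2,\dots$ be bounded functions forming an orthonormal basis of the mean-zero scalar functions in $L_2(P)$. Put $Z_j=n^{-1/2}\sum_i\psi_j(X_i)$. As in survey calibration (Deville & Särndal, 1992), set

$$w_i^{[k]}=w(X_i)\Big\{1-n^{-1/2}\sum_{j\le k}Z_j\psi_j(X_i)\Big\}.$$

For fixed $k$, $\|w^{[k]}-w\|_n=o_p(1)$.

The class $\{w^{\mathrm T}g:g\in\mathcal G\}$ has mean zero by Lemma 1. It has polynomial uniform covering numbers and the square-integrable envelope $\|w\|$, so it is Donsker (van der Vaart & Wellner, 1996, §§2.5–2.6). Its product with each $\psi_j$ is Glivenko–Cantelli. Hence $n^{1/2}\langle w^{[k]},g\rangle_n$ converges weakly in $\ell^\infty(\mathcal G)$ to

$$\mathbb G(w^{\mathrm T}g)-\sum_{j\le k}\mathbb G(\psi_j)E(\psi_jw^{\mathrm T}g),$$

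where $\mathbb G$ is the $P$-Brownian bridge.

The first term is a Gaussian element of a separable Banach space, and the sum is its conditional expectation given $\mathbb G(\psi_1),\dots,\mathbb G(\psi_k)$. By the martingale convergence theorem in Banach spaces, the supremum norm of the difference tends to zero in mean as $k\to\infty$. Finally, the mean of any array has norm at most its $\Delta$, as is seen by taking $b$ orthogonal to the mean and $t\to-\infty$. Centring $w^{[k]}$ therefore at most doubles $\Delta(w^{[k]})$ and moves the array by $o_p(1)$. Using it in (4), and letting first $n$ and then $k$ increase, proves (12).

By (12), $\|\check w\|_n=O_p(1)$ and $\Delta(\check w)=o_p(1)$. Thus $\langle\check w,g\rangle_n=o_p(1)$ for $g$ in the span of $\mathcal G$. By the Cauchy–Schwarz inequality this extends to the closure of the span, which is $\mathcal W^\perp$ and contains $u-w$. Also $\langle w,u-w\rangle_n=o_p(1)$. Expanding the square gives

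$$J_n=\|\check w-w\|_n^2+n\Delta(\check w)^2+\|u-w\|_P^2+o_p(1),$$

and comparison with (12) proves the result for $\Delta$.

If $X$ is bounded, $\Delta_2$ is at most a constant times $\Delta$ on centred arrays, so (12) still holds. In the last step use the fields

$$g_\alpha(x)=\iint\Gamma_b\alpha(b,t)I(b^{\mathrm T}x>t)\,dt\,d\sigma(b),$$

with $\alpha$ bounded and compactly supported. They satisfy $|\langle\check w,g_\alpha\rangle_n|\le\|\alpha\|_{L_2}\Delta_2(\check w)$. A field orthogonal to all of them satisfies the Fourier condition of Lemma 1 in almost every direction, and hence everywhere by continuity. Their closed span therefore contains $\mathcal W^\perp$, as required. ∎

LEMMA 4. *Assume (1). Let $w\in\mathcal W$, and let $\check w$ depend only on the covariates, with $\|\check w-w\|_n=o_p(1)$. For an integer $l\ge1$, put $U=n^{-1}\sum_i\check w_iR_i^l$. Then $U\to E\{\beta_0^{\mathrm T}w(X)m_l(T)\}\beta_0$ in probability, and*

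$$\Gamma U=\frac1n\sum_i\Gamma w(X_i)\{r(Y_i)^l-m_l(T_i)\}+\frac1n\sum_i\Gamma\check w_im_l(T_i)+o_p(n^{-1/2}). \tag{13}$$

*Proof.* Lemma 1 gives $E\{\Gamma w(X)\mid T,\epsilon\}=0$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|R_i-r(Y_i)|=O_p(n^{-1/2})$. The limit of $U$ follows from these facts and the law of large numbers.

By Taylor expansion and the Cauchy–Schwarz inequality,

$$\frac1n\sum_i\Gamma\check w_i\{R_i^l-r(Y_i)^l\}=\frac ln\sum_i\Gamma w(X_i)r(Y_i)^{l-1}\{R_i-r(Y_i)\}+o_p(n^{-1/2}).$$

The main term is a U-statistic with the square-integrable kernel $l\,\Gamma w(X_1)r(Y_1)^{l-1}\{\operatorname{sgn}(Y_1-Y_2)-r(Y_1)\}$. This kernel has mean zero given either observation, so the term is $O_p(n^{-1})$. Given the covariates, $n^{-1}\sum_i\Gamma\{\check w_i-w(X_i)\}\{r(Y_i)^l-m_l(T_i)\}$ has mean zero and second moment at most $\|\check w-w\|_n^2/n$. This proves (13). ∎

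We also use the elementary fact that if $U\to c\beta_0$ in probability with $c>0$, then

$$U/\|U\|-\beta_0=c^{-1}\Gamma U+o_p(\|\Gamma U\|). \tag{14}$$

### A.3. *Proofs of Theorems 1–3*

*Proof of Theorem 2.* Under (M), $m$ is nondecreasing with values in $[-1,1]$. Lemma 2 gives $c>0$ and the two sufficient conditions. By (3) and Lemma 3, the second sum in (13), with $\check w=\hat w$ and $l=1$, has norm at most $2\Delta(\hat w)=o_p(n^{-1/2})$. Now (14) gives (7).

For the variance estimator, $\|\hat a-a\|_n=o_p(1)$ and $\|U_n(\hat w)\|\to c$. The residuals $R_i-\hat m_i$ are bounded and approach $r(Y_i)-m(T_i)$ in empirical mean square. Truncation of $a$ and the law of large numbers give consistency. ∎

*Proof of Theorem 1.* Theorem 2 shows that (b) implies (c). In (6), $m(T)=\mathrm{pr}(Y=1\mid T)-\mathrm{pr}(Y=1)$ is strictly increasing in $T$, so (c) implies (a).

Consider an estimator that is consistent in every model (6). Centring and rescaling its weights do not change it. We may thus take them centred with $\|w\|_n\in\{0,1\}$, and consistency makes $\|w\|_n=1$ with probability tending to one. For binary responses the estimator is the direction of $W_n=n^{-1}\sum_iw_iY_i$, and

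$$\|W_n\|\le1,\qquad W_n=\frac1{2n}\sum_iw_iL\{s(b^{\mathrm T}X_i-t)\}+O_p(n^{-1/2}). \tag{15}$$

Consistency gives $\Gamma_bW_n=o_p(1)$. Hence $\langle w,g\rangle_n=o_p(1)$ for every field $g(x)=\alpha L\{s(b^{\mathrm T}x-t)\}$ with $\alpha^{\mathrm T}b=0$. The closed span of these fields contains $\mathcal G$: let $s\to\infty$ at non-atoms $t$ of $b^{\mathrm T}X$, and approach other $t$ from the right. By Lemma 1,

$$\langle w,g-\Pi g\rangle_n=o_p(1)\qquad\text{for every }g\in L_2(P). \tag{16}$$

Suppose that (a) holds but $\mathcal W=\{0\}$. Then (15) and (16) give $W_n=o_p(1)$, so root-$n$ consistency forces $\Gamma_bW_n=o_p(n^{-1/2})$. Let $W_n'$ use a conditionally independent copy of the responses, and put $Z=n^{1/2}\Gamma_b(W_n-W_n')$. Then $Z=o_p(1)$.

Given the covariates, the differences $Y_i-Y_i'$ are independent, symmetric and bounded by one, with variance at least $3/8$. The conditional moments therefore satisfy

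$$E\|Z\|^2\ge\tfrac38\|\Gamma_bw\|_n^2,\qquad E\|Z\|^4\le3\|\Gamma_bw\|_n^4.$$

By the Paley–Zygmund inequality, $\|Z\|^2\ge\frac3{16}\|\Gamma_bw\|_n^2$ with conditional probability at least $3/256$. Thus $\|\Gamma_bw\|_n=o_p(1)$ for every $b$. For orthogonal $b$ and $b'$, however, $\|\Gamma_bw\|_n^2+\|\Gamma_{b'}w\|_n^2\ge\|w\|_n^2$. This contradiction shows that (a) implies (b). ∎

*Proof of Theorem 3.* A linearizable design has a nonzero nonnegative potential, so $\kappa>0$ by (8).

(i) Apply (16) to $w/\|w\|_n$ with $g=v$. This gives

$$\tau+o_p(1)=\langle w,v\rangle_n\le\|w\|_n\{(\kappa\tau)^{1/2}+o_p(1)\},$$

which is the lower bound. If $q_0$ is the potential of $w_0$, then $\kappa\tau=\langle w_0,v\rangle=\tau\int q_0$. By (10) and Lemma 3, $n^{-1}\sum_i\hat w_iX_i^{\mathrm T}\to\kappa I_p$ and $\|\hat w\|_n^2\to\kappa\tau$. Consistency in (6) follows from Theorem 1.

(ii) Since $\|v\|_P^2=\tau$, we have $\kappa\le1$, with equality if and only if $v\in\mathcal W$. By Lemma 1, this means that the gradient of the characteristic function of $X-\mu$ is parallel to $\Sigma\xi$ at each $\xi\ne0$. Equivalently, that function is constant on the ellipsoids $\xi^{\mathrm T}\Sigma\xi=\text{constant}$, which is ellipticity.

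(iii) Take $\mu=0$, and let $\rho$ be the log-concave density. We use two published bounds: $\rho(x)\ge2^{-p}\rho(0)$ for $\|x\|\le1/9$ (Lovász & Vempala, 2007, Theorem 5.14), and $\sup\rho\le e^p\rho(0)$ (Fradelizi, 1997). Put

$$\delta=\frac1{9p},\qquad \rho_s(x)=\inf_{\|y\|\le s}\rho(x+y),\qquad q(x)=\frac1\delta\int_0^\delta\rho_s(x)\,ds.$$

Since $\rho_s(x+y)\ge\rho_{s+\|y\|}(x)$, we have $q(x)-q(x+y)\le\|y\|\rho(x)/\delta$. Thus $q$ is Lipschitz and integrable, with $\|\nabla q\|\le\rho/\delta$ almost everywhere. It is therefore a potential whose field is bounded by $1/\delta$. For $\|y\|\le\delta$, log-concavity gives

$$\rho\{(1-1/p)x+y\}\ge\rho(x)^{1-1/p}\rho(py)^{1/p}\ge\rho(x)/(2e).$$

Hence $\int q\ge\int\rho_\delta\ge(1-1/p)^p/(2e)\ge1/(8e)$. By (8), $\kappa\ge p\delta^2/(8e)^2=1/\{(72e)^2p\}$.

Similarity transformations preserve $\kappa$, so take the cube $[-\sqrt3,\sqrt3]^p$, for which $\tau=p$. The field with components

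$$g_j(x)=\operatorname{sgn}(x_j)\Big(|x_j|-\max_{k\ne j}|x_k|\Big)_+$$

is Lipschitz and has divergence one almost everywhere. Hence $\int q=\langle w,g\rangle$ for every potential. Its length is $\sqrt3$ times a spacing of $p$ independent standard uniform variables, so $\|g\|_P^2=6/\{(p+1)(p+2)\}$. By (8), $\kappa\le p\|g\|_P^2\le6/p$. ∎

### A.4. *Proofs of Proposition 1 and Theorem 4*

*Proof of Proposition 1.* Here $w_0=v$ and $c=\operatorname{cov}\{T,m(T)\}/\operatorname{var}(T)>0$. For known $\Sigma$, use (13) and (14) with $\check w=v$, which is allowed because $\sum_iR_i=0$.

For $\check w=\hat v$, we have $\sum_i\hat v_i=0$ and $n^{-1}\sum_i\hat v_iT_i=\beta_0$. We may therefore replace $m$ by $\tilde m$ in the second sum of (13). Since $\tilde m(T)$ has mean zero and is uncorrelated with $X$, that sum is $n^{-1}\sum_ia(X_i)\tilde m(T_i)+o_p(n^{-1/2})$. In both cases the two sums are uncorrelated, which gives the stated covariances.

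Let $Z$ be $T$ standardized, and let $\gamma=E\{Zm(T)\}>0$. Then $E(aa^{\mathrm T}\mid T)=s(Z)E(aa^{\mathrm T})$, where $s=1$ for normal designs and $s(z)=(\nu-2+z^2)/(\nu-1)$ for $t$ designs. The first covariance minus the second is

$$c^{-2}\gamma\,\big[2E\{s(Z)Zm(T)\}-E\{Zm(T)\}E\{s(Z)Z^2\}\big]\,E(aa^{\mathrm T}).$$

For normal designs the bracket equals $\gamma$. In general it is linear in $m$ and vanishes on constants, so it suffices to consider $m(T)=I(Z>z)$.

By symmetry, $E\{s(Z)ZI(Z>z)\}/E\{ZI(Z>z)\}$ is a weighted average of $s$ over $(|z|,\infty)$. It is smallest at $z=0$, where it equals $(\nu-2)/(\nu-3)$, because $E|Z|^3/E|Z|=2(\nu-2)/(\nu-3)$. Also $E\{s(Z)Z^2\}=(\nu-2)/(\nu-4)$. The bracket is therefore always nonnegative if and only if $2/(\nu-3)\ge1/(\nu-4)$, that is, $\nu\ge5$. For $4<\nu<5$, the response $Y=I(Z>0)$ reverses the ordering. ∎

*Proof of Theorem 4.* For centred $w$,

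$$\int\|D_w(b,t)\|^2dt=-\frac1{2n^2}\sum_{i,j}w_i^{\mathrm T}\Gamma_bw_j\,|b^{\mathrm T}(X_i-X_j)|.$$

Our scaling of $\sigma$ gives $\int|b_1|^3d\sigma=4$ and $\int|b_1|b_2^2\,d\sigma=2$. By rotation invariance, $\int|b^{\mathrm T}x|\Gamma_b\,d\sigma=-2K(x)$. Hence $\Delta_2(w)^2=n^{-2}w^{\mathrm T}\mathbb Kw$ and $H\mathbb KH$ is positive semidefinite. The formula in §2.4 follows by minimizing a quadratic.

Lemmas 2–4 give (i). The second sum in (13) equals $\int m'(t)D_{\tilde w}(\beta_0,t)\,dt$, with the integrand supported in a fixed bounded interval. The Cauchy–Schwarz inequality and (14) give (iii), since $\int e_n^2\,d\sigma=n\Delta_2(\tilde w)^2=o_p(1)$ by Lemma 3.

For (ii), fix $\alpha\perp\beta_0$. Let $\chi\in C_c^\infty$ equal one near the support of $X$, and put

$$\varphi(x)=\chi(x)\int_0^{x^{\mathrm T}\beta_0}m(t)\,dt,\qquad g=\alpha\,\beta_0^{\mathrm T}\nabla\varphi-\beta_0\,\alpha^{\mathrm T}\nabla\varphi.$$

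Then $g\in C_c^k$, $\operatorname{div}g=0$ and $g(X)=\alpha m(T)$. Its Fourier transform satisfies $\xi^{\mathrm T}\hat g(\xi)=0$ and $\int\|\xi\|^{p+1}\|\hat g(\xi)\|^2d\xi<\infty$. Put $h_n(\xi)=n^{-1}\sum_j\tilde w_je^{i\xi^{\mathrm T}X_j}$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\langle\tilde w,g\rangle_n^2\le C\int\|\Gamma_{\xi/\|\xi\|}h_n(\xi)\|^2\|\xi\|^{-p-1}d\xi=C'\Delta_2(\tilde w)^2.$$

The equality uses polar coordinates and Plancherel's theorem, since $D_{\tilde w}(b,\cdot)$ has Fourier transform $s\mapsto\Gamma_bh_n(sb)/(is)$. The second sum in (13) is thus $o_p(n^{-1/2})$. ∎

### A.5. *Proofs of Theorems 5 and 6*

*Proof of Theorem 5.* The function $m_c(t)=\log\mathrm{pr}\{f(t,\epsilon)>u_0\}$ is nondecreasing, and is bounded on the convex hull of the support of $T$. Hence $c_*>0$ by Lemma 2.

Given membership of the risk set at time $u$, its $n_u$ covariates are independent with law $\pi_u\,dP/E\{\pi_u(X)\}$. For this law, $w_0/\pi_u$ is a weight field, with potential $q_0/E\{\pi_u(X)\}$. The inputs $\hat w_i/\hat\pi_{ui}$ converge to this field in empirical mean square. Computing the norm and $\Delta$ within the risk set, put

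$$\eta_n(u)=(n_u/n)\big[\|\hat w(u)-w_0/\pi_u\|_{n_u}^2+n_u\Delta\{\hat w(u)\}^2\big].$$

Lemma 3 gives $\eta_n(u)=o_p(1)$ for each $u\le u_0$. Comparison with zero weights in (4) shows that $\sup_u\eta_n(u)$ is at most a constant times $\pi_*^{-2}(\|\hat w\|_n^2+\|w_0\|_n^2)=O_p(1)$. Truncation and dominated convergence then give

$$\int_0^{u_0}\{\eta_n(u)+\eta_n(u)^{1/2}\}B(u)\,du=o_p(1). \tag{17}$$

Set $\hat w_i(u)=0$ outside the risk set, and let $M_i(u)=d_iI(V_i\le u)-\int_0^uI(V_i\ge s)\lambda(s\mid T_i)\,ds$. These are orthogonal martingales for the observed history together with all the covariates. The weights are predictable, because they depend only on the covariates and the current risk set. We have

$$U_n^c=-\frac1n\sum_i\int_0^{u_0}\hat w_i(u)\,dM_i(u)-\int_0^{u_0}\frac1n\sum_i\hat w_i(u)\lambda(u\mid T_i)\,du.$$

By (17) and the law of large numbers, the second term, with its sign, tends to $E\{w_0(X)m_c(T)\}=c_*\beta_0$. By (3), its projection by $\Gamma$ has norm at most $n^{-1/2}\int\eta_n^{1/2}B=o_p(n^{-1/2})$.

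In the first term, replacing $\hat w_i(u)$ by $w_0(X_i)/\pi_u(X_i)$ leaves a martingale error with predictable variation at most $n^{-1}\int\eta_nB$. By Lenglart's inequality, this error is $o_p(n^{-1/2})$. What remains is an average of independent, identically distributed centred vectors. The central limit theorem and (14) complete the proof. ∎

*Proof of Theorem 6.* Put $A=A(\theta_0)$, so that $A=A\Gamma$, and let $w_j=\Pi v_j$. Let $\psi$ stack the vectors $Aw_j(X)\{r(Y)^l-m_l(T)\}$ for $j,l\le k$. Lemmas 3 and 4, together with (3) and (E2), give

$$n^{1/2}(z_n-G_n\theta_0)=n^{-1/2}\sum_i\psi_i+o_p(1).$$

For closed-form weights, the proof of Theorem 4(ii) replaces (3). Also $G_n\to G$, where $G$ stacks the blocks $E\{w_{j1}(X)r(Y)^l\}I_{p-1}$ and $w_{j1}$ is the first coordinate of $w_j$.

Let $\mathcal H$ be the space of square-integrable $h(X,Y)$ with $E(h\mid X)=E(h\mid T,Y)=0$. It contains the components of $\psi$. It also contains those of $S_*=S-E(S\mid T,Y)$, because $E(S\mid X)=0$ and $Y$ is independent of $X$ given $T$.

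Holding $r$ fixed, Lemma 1 gives $A(\theta)E_\theta\{w_j(X)r(Y)^l\}=0$ for all $\theta$. Under differentiability in quadratic mean, the expectation of a statistic with locally bounded second moment has derivative equal to its covariance with the score (Ibragimov & Has'minskii, 1981, §I.7). Differentiating at $\theta_0$ yields

$$G=E(\psi S^{\mathrm T})=E(\psi S_*^{\mathrm T}).$$

We claim that the components of $\psi$, over all $j$ and $l$, span a dense subspace of $\mathcal H$. Let $h\in\mathcal H$ be orthogonal to them, and put $h_l(X)=E\{h\,r(Y)^l\mid X\}$. The $w_j$ span a dense subspace of $\mathcal W$, so $E\{h_l(X)Aw(X)\}=0$ for all $w\in\mathcal W$. By (E1), we may take $w=-\nabla\varphi/\rho$ for any $\varphi\in C_c^\infty(O)$. Thus the weak derivatives of $h_l$ in directions orthogonal to $\beta_0$ vanish on $O$.

As $O$ is convex, $h_l(X)$ is a function of $T$. But $E\{h_l(X)\mid T\}=0$, so $h_l=0$. This also holds for $l=0$. Polynomials determine signed measures on $[-1,1]$, and $Y$ is almost surely a function of $r(Y)$. Hence $h=0$, which proves the claim.

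Let $\Psi=E(\psi\psi^{\mathrm T})$, $\Xi=(\Psi+k^{-1}I)^{-1}$ and $\mathcal I_k=G^{\mathrm T}\Xi G$. For $y\in\mathbb R^{p-1}$,

$$y^{\mathrm T}(\mathcal I-\mathcal I_k)y=\min_\gamma\big\{E(y^{\mathrm T}S_*-\gamma^{\mathrm T}\psi)^2+\|\gamma\|^2/k\big\},$$

which tends to zero by the claim. So $G$ has full column rank for large $k$. The pilot is then consistent, and $\hat\Psi\to\Psi$ as in the proof of Theorem 2.

It follows that $\hat\theta_{n,k}$ has influence function $\iota=\mathcal I_k^{-1}G^{\mathrm T}\Xi\psi$. Its covariance $V_k$ is at most $\mathcal I_k^{-1}$, because $\Xi\Psi\Xi\le\Xi$. It is at least $\mathcal I^{-1}$, because $E(\iota S_*^{\mathrm T})=I_{p-1}$. Therefore $V_k\to\mathcal I^{-1}$. ∎
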